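# LP-based policies for restless bandits: a short proof of (exponentially fast) asymptotic optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gast, Gaujal and Yan proved that the regularity of a restless bandit policy governs how fast its value approaches the linear programming (LP) bound as the number of arms grows. For a policy that follows an optimal LP solution, continuity gives convergence, Lipschitz continuity gives a square root rate, and local linearity gives an exponential rate. We derive all three statements from one identity. The value with $N$ arms is $\mathbb E[G(\xi)]$ and the deterministic value is $G(0)$, where $\xi$ is a centred, concentrated noise vector and $G$ is a fixed function that is as regular as the policy. We then check directly that the water-filling policy is always Lipschitz continuous, and is locally linear under non-degeneracy. The same noise vector gives a short proof of the infinite horizon theorem. The only probabilistic estimate used is Hoeffding's inequality.

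## 1. Introduction

This paper concerns the Markovian restless bandit (RB) with many arms. There are $N$ identical arms, each a Markov decision process with an active and a passive action. A controller who knows the model must activate a fraction $\alpha$ of the arms at every step, and seeks the largest expected reward.

Imposing the budget only in expectation gives a linear program, whose value bounds the reward per arm of every policy. The main theorem of Gast, Gaujal and Yan [7] says how fast this bound is approached over a finite horizon. The gap is $O(1/\sqrt N)$ for Lipschitz continuous policies that follow an LP solution, and exponentially small for locally linear ones. Policies of the first kind always exist, and policies of the second kind exist exactly when the RB is non-degenerate. Our purpose is to give a simpler proof of this theorem.

### Literature review

The relaxation goes back to Whittle [15]. In infinite horizon, asymptotic optimality under a global attractor condition is due to Weber and Weiss [14] for Whittle's policy, and to Verloop [13] for LP-priority policies. Gast, Gaujal and Yan [6] obtained an exponential rate using concentration and Stein's method, and the infinite horizon theorem of [7] relies on that proof. Hong et al. [10] reach this rate without a global attractor, using a different policy.

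In finite horizon, Hu and Frazier [12] proved an $o(1)$ gap, and Brown and Smith [2] an $O(1/\sqrt N)$ gap. Zhang and Frazier [18] introduced non-degeneracy. They obtained $O(1/N)$ by comparing their policy with a budget-relaxed version, and showing that this version violates the budget with exponentially small probability. The exponential rate was then proved in [7], where randomized rounding removes the $1/N$ error. Extensions to several constraints appear in [3, 8], and degenerate models are studied in [17]. Fu, Moran and Niño-Mora [5] prove exponential bounds without non-degeneracy, but on deviation probabilities rather than on the expected gap.

The closest proof to ours is that of [7], which propagates errors through time. It uses one induction for continuous policies and a Gronwall estimate for Lipschitz continuous ones. The exponential rate takes a second Gronwall estimate on a good event, followed by a recursion for expectations restricted to that event. This last step is delicate, because the restricted noise is no longer centred.

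Two of the ideas we use are borrowed. That fluctuations cancel under locally linear dynamics is the central observation of [6, 7], and it also underlies [11, 16]. Viewing a perturbed trajectory as a deterministic function of its noise is classical in small-noise theory [4]. We have not seen the second idea applied to this theorem.

### Summary of contributions

The theorems and policies below are those of [7]. Our contribution lies in the proofs.

i) We reduce the three convergence statements to a single identity, equation (4). Concentration is needed only for the one-step noise, and the linear term cancels once, in an unrestricted expectation. The argument needs no error recursion, auxiliary policy or LP duality.

ii) We read the regularity of the water-filling policy from its definition, without the enlarged state space used in [7].

iii) In infinite horizon, we replace Stein's method by a linear equation for the stationary mean.

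We do not revisit the results of [7] on rankability, LP indices and the LP-update policy.

### Outline

Section 2 sets up the model. Section 3 proves the convergence rates for general policies, and Section 4 constructs policies that attain them. Section 5 treats the infinite horizon, and Section 6 concludes.

## 2. Model description

### 2.1. Finite horizon RB

Each arm has state space $\mathcal S=\{1,\dots,d\}$. An arm in state $s$ that receives action $a\in\{0,1\}$ earns $R^a_s$ and moves to $s'$ with probability $P^a_{ss'}$. Given the past and the current actions, the arms move independently. At each time $t=0,\dots,T-1$, the controller gives action $1$ to $\alpha N$ arms, where $0<\alpha<1$. A non-integer budget is rounded at random to an adjacent integer, with mean $\alpha N$.

Write $\Delta^k$ for the probability simplex of $\mathbb R^k$. Let $M(t)\in\Delta^d$ and $Y(t)\in\Delta^{2d}$ be the empirical distributions of states and of state-action pairs at time $t$. Both depend on $N$. The initial vector $M(0)=m(0)$ is fixed, and $N$ ranges over the integers for which $Nm(0)$ is integral. Define the linear maps

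$$R\cdot y=\sum_{s,a}R^a_s\,y_{s,a},\qquad \phi_s(y)=\sum_{s',a}y_{s',a}P^a_{s's}.$$

The value of a control is $\mathbb E\sum_{t<T}R\cdot Y(t)$, and $V^{(N)}_{\rm opt}$ is the largest such value.

### 2.2. LP relaxation

Let $V_{\rm rel}$ be the maximum of $\sum_{t<T}R\cdot y(t)$ over all $y\ge0$ such that, for all $s$ and $t<T$,

$$y_{s,0}(t)+y_{s,1}(t)=m_s(t),\qquad \sum_s y_{s,1}(t)=\alpha,\qquad m(t+1)=\phi(y(t)).\tag{1}$$

Under any control, $y(t)=\mathbb E[Y(t)]$ satisfies (1). Hence $V^{(N)}_{\rm opt}\le V_{\rm rel}$. We write $y^*$ for an optimal solution and $m^*(t)$ for its state vectors.

### 2.3. Admissible policies and rounding

An *admissible policy* $\pi$ is a sequence of maps $\pi_t:\Delta^d\to\Delta^{2d}$, independent of $N$, such that $y=\pi_t(m)$ satisfies $y_{s,0}+y_{s,1}=m_s$ and $\sum_s y_{s,1}=\alpha$. It is (Lipschitz) continuous if every $\pi_t$ is.

With $N$ arms, the target $y=\pi_t(M(t))$ is rounded at random. The number of arms activated in state $s$ is the floor or the ceiling of $Ny_{s,1}$, and its mean given $M(t)$ and the past is $Ny_{s,1}$. Any such rounding that meets the budget may be used. One example is systematic sampling: put $c_s=N\sum_{j\le s}y_{j,1}$, draw $U$ uniformly in $[0,1)$, and activate $\lfloor c_s+U\rfloor-\lfloor c_{s-1}+U\rfloor$ arms in state $s$.

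Since the rounding is unbiased, the value of $\pi$ is

$$V^{(N)}_\pi=\mathbb E\sum_{t<T}R\cdot\pi_t(M(t)).\tag{2}$$

### 2.4. Notation and terminology

The norm $\|\cdot\|$ is the maximum norm. Constants never depend on $N$. A quantity is *exponentially small* if it is $O(e^{-cN})$ for some $c>0$.

A map is *affine near* $p$ if it agrees with an affine map at all points of its domain close enough to $p$. This property is preserved by sums. It is also preserved by composition: if $f$ is affine near $p$ and $g$ is affine near $f(p)$, then $g\circ f$ is affine near $p$, because $f$ is continuous at $p$.

## 3. Three classes of policies

We first express the value of a policy as a function of the noise. We then state the two convergence theorems, and prove them in Section 3.4.

### 3.1. The value as a function of the noise

Fix an admissible policy $\pi$. Its *noise* is the random vector $\xi=(\xi(0),\dots,\xi(T-1))\in\mathbb R^{dT}$ given by

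$$\xi(t)=M(t+1)-\phi\big(\pi_t(M(t))\big).$$

It accounts for both the rounding and the transitions, and it takes finitely many values.

**Lemma 1.** *For every $N$ and every $r>0$,*

$$\mathbb E[\xi]=0,\qquad \mathbb E\|\xi\|\le\frac{3dT}{\sqrt N},\qquad \mathbb P(\|\xi\|>r)\le 2dT\,e^{4dr-2Nr^2}.$$

Now feed an arbitrary deterministic input $x\in\mathbb R^{dT}$ into the dynamics. Starting from $m(0;x)=m(0)$, set

$$m(t+1;x)=\phi\big(\pi_t(m(t;x))\big)+x(t),\qquad G(x)=\sum_{t<T}R\cdot\pi_t(m(t;x)).\tag{3}$$

The domain $\mathcal D$ of $G$ is the set of inputs for which this recursion stays in $\Delta^d$. Neither $G$ nor $\mathcal D$ depends on $N$. On $\mathcal D$ we have $\|x\|\le1$ and $|G(x)|\le T\|R\|$.

The input $x=0$ gives the noiseless trajectory, whose reward $V_\pi:=G(0)$ is the *deterministic value* of $\pi$. The input $x=\xi$ gives $m(t;\xi)=M(t)$, by the definition of $\xi$. Both inputs lie in $\mathcal D$, and (2) becomes

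$$\boxed{\;V^{(N)}_\pi-V_\pi=\mathbb E\big[G(\xi)-G(0)\big].\;}\tag{4}$$

### 3.2. Continuous policies and asymptotic optimality

A policy is *LP-compatible* if some optimal solution $y^*$ satisfies $\pi_t(m^*(t))=y^*(t)$ for all $t$. In that case (1) and (3) give $m(t;0)=m^*(t)$, so $V_\pi=V_{\rm rel}$. Otherwise $y(t)=\pi_t(m(t;0))$ is feasible for (1) but not optimal, so $V_\pi<V_{\rm rel}$.

**Theorem 2** ([7, §3.2]). *If $\pi$ is admissible and continuous, then $V^{(N)}_\pi\to V_\pi$. If it is Lipschitz continuous, then $|V^{(N)}_\pi-V_\pi|\le C/\sqrt N$ for some constant $C$.*

Consequently, a continuous policy satisfies $V^{(N)}_\pi\to V_{\rm rel}$ if and only if it is LP-compatible. In that case $V^{(N)}_{\rm opt}$, which lies between $V^{(N)}_\pi$ and $V_{\rm rel}$, has the same limit.

### 3.3. Locally linear policies and the exponential rate

An LP-compatible policy is *locally linear* if every $\pi_t$ is affine near $m^*(t)$. No regularity is required elsewhere.

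**Theorem 3** ([7, §3.3]). *If $\pi$ is admissible, LP-compatible and locally linear, there are constants $C_1,C_2>0$ such that*

$$|V^{(N)}_\pi-V_{\rm rel}|\le C_1e^{-C_2N}.$$

### 3.4. Proofs for Section 3

#### 3.4.1. Proof of Lemma 1

Given the past and $Y(t)$, the coordinate $M_s(t+1)$ is an average of $N$ independent Bernoulli variables, and its mean is $\phi_s(Y(t))$. As $\phi$ is linear and the rounding is unbiased, $\mathbb E[\xi]=0$.

By Hoeffding's inequality [9], such an average deviates from its mean by more than $u>0$ with probability at most $2e^{-2Nu^2}$. In each state, rounding moves a mass of at most $1/N$ between the two actions, so it changes $\phi_s$ by at most $d/N$. A union bound over the $dT$ coordinates gives

$$\mathbb P\big(\|\xi\|>u+d/N\big)\le 2dT\,e^{-2Nu^2}.$$

Integrating in $u$ yields $\mathbb E\|\xi\|\le d/N+2dT/\sqrt N\le 3dT/\sqrt N$. For the last claim, take $u=r-d/N$ if this is positive. If it is not, the claimed bound exceeds $1$. ∎

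#### 3.4.2. Proof of Theorem 2

By (3), $G$ is built from the maps $\pi_t$ and linear maps by finitely many sums and compositions. So $G$ is continuous if $\pi$ is, and Lipschitz continuous if $\pi$ is.

In the first case, $\xi\to0$ in probability by Lemma 1, and $G$ is bounded, so (4) tends to $0$. In the second case, if $K$ is a Lipschitz constant of $G$, then (4) is at most $K\,\mathbb E\|\xi\|\le 3dTK/\sqrt N$ in absolute value. ∎

#### 3.4.3. Proof of Theorem 3

At $x=0$, formula (3) evaluates each $\pi_t$ at $m^*(t)$, near which $\pi_t$ is affine. By composition, $G$ is affine near $0$. Thus there are a linear form $\ell$ and a radius $r>0$ such that

$$G(x)-G(0)-\ell(x)=0\qquad\text{for all }x\in\mathcal D\text{ with }\|x\|\le r.$$

On the whole of $\mathcal D$, the left side is bounded in absolute value by a constant $B$, since $G$ and $\mathcal D$ are bounded. Using (4), $V_\pi=V_{\rm rel}$ and $\mathbb E[\ell(\xi)]=0$, we get

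$$|V^{(N)}_\pi-V_{\rm rel}|=\big|\mathbb E\big[G(\xi)-G(0)-\ell(\xi)\big]\big|\le B\,\mathbb P(\|\xi\|>r)\le 2dTBe^{4dr}\,e^{-2r^2N}.\qquad∎$$

**Remark (The exponent).** Suppose each $\pi_t$ is affine on the $L_1$ ball of radius $\varepsilon$ about $m^*(t)$, with $L_1$ Lipschitz constant at most $L$ there. Since $\phi$ does not increase $L_1$ distances, one can take $r=\varepsilon/(d\Lambda)$ with $\Lambda=1+L+\dots+L^{T-1}$. This gives $C_2=2\varepsilon^2/(d\Lambda)^2$, the exponent stated in [7].

## 4. Existence and construction of policies

It remains to exhibit policies to which Theorems 2 and 3 apply. We recall non-degeneracy and the water-filling policy, and give the proofs in Section 4.3.

### 4.1. Non-degenerate RB

Fix an optimal solution $y^*$. At time $t$, classify each state $s$ by the set of actions $a$ with $y^*_{s,a}(t)>0$. The state belongs to $\mathcal S^+(t)$, $\mathcal S^0(t)$, $\mathcal S^-(t)$ or $\mathcal S^\emptyset(t)$ when this set is $\{1\}$, $\{0,1\}$, $\{0\}$ or empty, respectively.

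The solution $y^*$ is *non-degenerate* if $\mathcal S^0(t)\neq\emptyset$ for all $t$. The RB is *non-degenerate* if it has such a solution, and *degenerate* otherwise.

### 4.2. The water-filling policy

This policy was defined in [7], as a refinement of the fluid-priority policies of [18]. Fix $t$ and drop it from the notation. Order each of the four sets arbitrarily, and write $\mathcal S^0=\{s_1,\dots,s_k\}$.

Given $m\in\Delta^d$, start with $y_{s,1}=0$ for all $s$. To *fill $s$ with cap $c$* means to perform the update

$$y_{s,1}\leftarrow\min\Big(c,\ \alpha-\sum_{s'\ne s}y_{s',1}\Big).\tag{5}$$

The policy makes three passes:

1. Fill each $s\in\mathcal S^+$ with cap $m_s$.
2. Fill $s=s_k,\dots,s_1$, in this order, with cap $\min(m_s,y^*_{s,1})$.
3. Fill $s=s_1,\dots,s_k$, then the states of $\mathcal S^-$, then those of $\mathcal S^\emptyset$, with cap $m_s$.

It then sets $y_{s,0}=m_s-y_{s,1}$ and returns $\pi_t(m)=y$.

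**Lemma 4** ([7, §4.2]). *The water-filling policy is admissible, Lipschitz continuous and LP-compatible. It is locally linear if $y^*$ is non-degenerate. A degenerate RB has no admissible, LP-compatible, locally linear policy.*

Theorems 2 and 3 then give the following result.

**Theorem 5** ([7, §4.2]). *On every finite horizon RB, every water-filling policy $\pi$ satisfies*

$$0\le V_{\rm rel}-V^{(N)}_\pi\le C/\sqrt N$$

*for some constant $C$. If the RB is non-degenerate and $\pi$ is built on a non-degenerate solution, there are constants $C_1,C_2>0$ such that*

$$0\le V_{\rm rel}-V^{(N)}_\pi\le C_1e^{-C_2N}.$$

The proof in [7] also builds $\pi$ on a non-degenerate solution. Section 4.3.2 shows that this choice is necessary.

### 4.3. Proofs for Section 4

#### 4.3.1. Proof of Lemma 4

*Admissibility.* The updates never decrease a coordinate, and they preserve $y_{s,1}\le m_s$ and $\sum_s y_{s,1}\le\alpha$. If the final sum were below $\alpha$, every update would have reached its cap. The sum would then be $\sum_s m_s=1>\alpha$, a contradiction.

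*Lipschitz continuity.* By (5), $\pi_t$ is built from finitely many affine maps and minima.

*LP-compatibility.* At $m=m^*$, the caps in the first two passes equal $y^*_{s,1}$ and add up to $\alpha$. They are all reached, and the third pass adds nothing.

*Local linearity.* Let $k\ge1$, and put

$$w(m)=\alpha-\sum_{s\in\mathcal S^+}m_s-\sum_{j\ge2}y^*_{s_j,1},$$

so that $w(m^*)=y^*_{s_1,1}$. By the definition of $\mathcal S^0$, the strict inequalities

$$0<w(m)<m_{s_1},\qquad y^*_{s_j,1}<m_{s_j}\quad(j\ge2)$$

hold at $m^*$, and hence near $m^*$. For such $m$, each $s\in\mathcal S^+$ receives $m_s$, and each $s_j$ with $j\ge2$ receives $y^*_{s_j,1}$. The next two updates both concern $s_1$, and together they give it the remaining mass $w(m)$. The other states receive nothing. All these amounts are affine in $m$.

*Necessity of non-degeneracy.* Let $\pi$ be admissible and locally linear around an optimal solution $y^*$, and suppose that $\mathcal S^0=\emptyset$ at some time $t$. Then $m^*$ gives mass $\alpha$ to $\mathcal S^+$ and mass $1-\alpha$ to $\mathcal S^-$. Pick $i\in\mathcal S^+$ and $j\in\mathcal S^-$.

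For small $h$ of either sign, $m=m^*+h(e_i-e_j)$ lies in $\Delta^d$, and the coordinates of $\pi_t(m)$ are nonnegative affine functions of $h$. Those that vanish at $h=0$ therefore vanish for all small $h$. So $\pi_t(m)$ activates all of $\mathcal S^+$ and nothing else. This is a mass $\alpha+h$, which contradicts admissibility. ∎

#### 4.3.2. Sharpness of Theorem 5

We use the two-state family of examples from [7]. Take $d=T=2$, $\alpha=\frac12$, $m(0)=(\frac12,\frac12)$, $R^1=(1,0)$ and $R^0=(0,0)$, with $N$ a multiple of $4$.

If all transition probabilities equal $\frac12$, the RB is degenerate and $V_{\rm rel}=1$. Every control falls short of this by at least $\mathbb E(\frac12-M_1(1))^+$. Since $NM_1(1)$ is binomial with parameters $N$ and $\frac12$, this loss has order $1/\sqrt N$.

Now let $P^1_{11}=P^0_{21}=\frac14$ and $P^0_{11}=P^1_{21}=\frac34$. With $\beta=y_{1,1}(0)$, the LP maximizes $\beta+\min(\frac12,\frac34-\beta)$, so every $\beta\in[\frac14,\frac12]$ is optimal. The solution with $\beta=\frac38$ is non-degenerate. Yet water-filling built on $\beta=\frac14$ loses $\mathbb E(\frac12-M_1(1))^+$, where $M_1(1)$ has mean $\frac12$ and variance $3/(16N)$. By the central limit theorem, this loss again has order $1/\sqrt N$.

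## 5. Infinite horizon case

### 5.1. Stationary relaxation

Let $V_{\rm rel}(\infty)$ be the maximum of $R\cdot y$ over all $y\in\Delta^{2d}$ with $\sum_s y_{s,1}=\alpha$ and $y_{s,0}+y_{s,1}=\phi_s(y)$ for all $s$. Fix an optimal solution $y^*$, and put $m^*=\phi(y^*)$.

We apply at every step the same continuous admissible rule $\pi$, with $\pi(m^*)=y^*$. The map $\Psi=\phi\circ\pi$ then fixes $m^*$. By the proof of Lemma 4, water-filling is such a rule, and it is affine near $m^*$ if $\mathcal S^0\ne\emptyset$.

When $|\mathcal S^0|\le1$, water-filling is the LP-priority policy of [7, 13], which serves $\mathcal S^+$, then $\mathcal S^0$, then $\mathcal S^-$. States of $\mathcal S^\emptyset$ may be placed anywhere in this order: treating them as members of $\mathcal S^+$ or $\mathcal S^-$ leaves the verification unchanged.

Under $\pi$, the process $M(t)$ is a finite Markov chain. From any initial state, the time averages of its laws converge to a stationary law. The long-run average reward is therefore $V^{(N)}_\pi(\infty)=\mathbb E[R\cdot\pi(M)]$, where $M$ has that law. Our estimates hold for every stationary law, so no unichain assumption is needed.

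### 5.2. Asymptotic optimality with exponential rate

**Theorem 6** ([7, §6.2], for LP-priority policies). *Suppose that $\Psi^t(m)\to m^*$ as $t\to\infty$, for every $m\in\Delta^d$. Then $V^{(N)}_\pi(\infty)\to V_{\rm rel}(\infty)$. If moreover $\Psi^t\to m^*$ uniformly on $\Delta^d$ and $\pi$ is affine near $m^*$, then $|V^{(N)}_\pi(\infty)-V_{\rm rel}(\infty)|$ is exponentially small.*

*Proof.* Start the chain from its stationary law. For fixed $T$, the endpoint $m(T;x)$ of (3) is a uniformly continuous function of $(m(0),x)$, being built from uniformly continuous maps. It equals $\Psi^T(m(0))$ at $x=0$. Applying Lemma 1 conditionally on $M(0)$, we find that for all fixed $T$ and $\varepsilon>0$,

$$\mathbb P\big(\|M(T)-\Psi^T(M(0))\|>\varepsilon\big)\ \text{ is exponentially small.}\tag{6}$$

The first claim follows by a standard argument (see for instance [1]). Let $Z$ be a limit in law of $M$ along a subsequence. By (6) and stationarity, $Z$ has the same law as $\Psi^T(Z)$ for every $T$. Letting $T\to\infty$ gives $Z=m^*$ almost surely. As $\Delta^d$ is compact, $M\to m^*$ in law, and so $V^{(N)}_\pi(\infty)\to R\cdot y^*$.

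For the second claim, choose $\varepsilon>0$ and a matrix $D$ such that $\pi(m)=y^*+D(m-m^*)$ whenever $\|m-m^*\|\le2\varepsilon$. Then choose $T$ such that $\|\Psi^t(m)-m^*\|\le\varepsilon$ for all $m$ and all $t\ge T$. By (6), the probability $p_N=\mathbb P(\|M-m^*\|>2\varepsilon)$ is exponentially small. With $b=\mathbb E[M]-m^*$, we obtain

$$\mathbb E[\pi(M)]=y^*+Db+O(p_N).\tag{7}$$

Stationarity gives $\mathbb E[M]=\phi(\mathbb E[\pi(M)])$. Applying $\phi$ to (7), and writing $A=\phi\circ D$, we get

$$(I-A)\,b=O(p_N).\tag{8}$$

The vector $b$ lies in $H=\{v:\sum_s v_s=0\}$, and we claim that $I-A$ is injective on $H$. If $m\in\Delta^d$ is close enough to $m^*$, its whole orbit stays within $2\varepsilon$ of $m^*$. This holds before time $T$ by continuity, and afterwards by the choice of $T$. For such $m$,

$$A^t(m-m^*)=\Psi^t(m)-m^*\longrightarrow0.$$

These vectors $m-m^*$ span $H$, so $A^tv\to0$ for all $v\in H$. In particular $Av=v$ forces $v=0$, which proves the claim.

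Now (8) gives $b=O(p_N)$, and (7) gives $V^{(N)}_\pi(\infty)=R\cdot y^*+O(p_N)$. ∎

## 6. Conclusion and future direction

Over a finite horizon, the stochastic and deterministic values of a policy differ by $\mathbb E[G(\xi)]-G(\mathbb E[\xi])$. The three convergence regimes of [7] correspond to $G$ being continuous, Lipschitz continuous, or affine near the origin. As in [7], the constants may deteriorate exponentially with the horizon, because $G$ composes $T$ decision rules. It would be useful to identify classes of models in which the Lipschitz constant of $G$ and the inverse radius $1/r$ grow only polynomially in $T$ under water-filling.
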